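# Number of Acute Cones in Optimality Conditions for Degenerate Nonlinear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Brezhneva and Tret'yakov write optimality conditions for degenerate inequality constraints by means of $s\le m$ acute cones, generated by the $m$ constraint gradients orthogonal to a critical tangent direction $h$. We ask how many cones are needed. Let the constraints be smooth and 2-regular along $h$, and let these gradients be nonzero and have rank $r$. For a given $C^2$ objective function, $(2r+1)^{2r}+2$ cones suffice, whatever the numbers of constraints and variables, while a number of order $\sqrt r/\ln r$ can be necessary. If one reduction must serve all objective functions, the worst-case number of added constraints is found exactly, and its maximum over $r$ is exponential in $m$. An example with degeneracy of order three admits no such reduction by finitely many smooth constraints.

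This work concerns the size of a construction used to write optimality conditions for the problem

$$\underset{x\in S}{\text{minimize}}\ f(x),\qquad S=\{x\in\mathbb R^n\mid g(x)\le 0\},\tag{1}$$

at a point where the Mangasarian–Fromovitz condition fails. The construction was proposed in [1], within the theory of $p$-regularity [2, 3]. One selects maximal acute cones generated by constraint gradients, and each cone yields new constraints with zero gradients. In [1], the number of cones may be as large as the number of gradients, and the resulting system is assumed to be tangent 2-regular. It is left unexamined whether a suitable selection exists and how large it has to be.

We study this for constraints that are 2-regular along a direction. If the relevant gradients are nonzero and the cones may depend on $f$, their number is bounded in terms of the rank of the gradients alone, but not by an absolute constant (part 2). If the reduction must be independent of $f$, no bound in terms of the rank is possible, and we find its exact worst-case size (part 3). Part 4 gives an example with $p=3$ in which this size is infinite.

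Multiplier rules under 2-regularity are known [4–6]; see [7] for later developments. They do not involve acute cones. Combined with Carathéodory's theorem, they give bounds on the number of cones that grow with the size of the problem. The main new step here is a decomposition of nonnegative linear dependences (Lemma 2), which removes this growth. The closest geometric results known to us concern maximal acute subsets of positively spanning sets [8] and coherent cyclic orders of digraphs [9].

## 1. REDUCTION BY ACUTE CONES

Throughout, $f\in C^2(\mathbb R^n)$, the finitely many components $g_i$ of $g$ belong to $C^\infty(\mathbb R^n)$, the point under study is $x^*=0$, and $g(0)=0$. Fix $h\ne0$ with $g'(0)h\le0$ and put

$$I=\{i\mid\langle g_i'(0),h\rangle=0\},\qquad a_i=g_i'(0),\qquad b_i=g_i''(0)h .$$

Let $m=|I|\ge1$ (this is $m_1$ in [1]), and let $r$ be the rank of the vectors $a_i$, $i\in I$. Elements of the cone

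$$\Lambda=\Big\{\lambda\in\mathbb R^I_+\ \Big|\ \sum_{i\in I}\lambda_ia_i=0\Big\}$$

are called *dependences*. We write

$$|\lambda|=\sum_{i\in I}\lambda_i,\qquad b(\lambda)=\sum_{i\in I}\lambda_ib_i,\qquad \Lambda_h=\{\lambda\in\Lambda\mid\langle b(\lambda),h\rangle=0\}.$$

A set $B\subset I$ is *acute* if some $\gamma$ satisfies $\langle a_i,\gamma\rangle<0$ for all $i\in B$. By Gordan's theorem, this means that $B$ contains the support of no nonzero dependence. Hence, if $B$ is an inclusion-maximal acute set and $j\notin B$, there is a dependence $\nu$ supported in $B\cup\{j\}$ with $\nu_j=1$. The construction of [1] can now be stated as follows.

**Definition 1.** Let $a_i\ne0$ for $i\in I$. A *reduction with $s$ cones* consists of distinct maximal acute sets $B_1,\dots,B_s$ covering $I$ and, for every $k$ and $j\in I\setminus B_k$, one dependence $\nu^{kj}$ supported in $B_k\cup\{j\}$ with $\nu^{kj}_j=1$. Its *reduced constraints* are $\tilde g_{kj}=\sum_i\nu_i^{kj}g_i\le0$.

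The optimality condition of [1, Theorem 1] for this reduction is

$$f'(0)+\sum_{i\in I}\mu_ia_i+\sum_{k,j:\ \nu^{kj}\in\Lambda_h}\mu_{kj}\,\tilde g_{kj}''(0)h=0,\qquad \mu_i\ge0,\quad \mu_{kj}\ge0.\tag{2}$$

We use a regularity assumption that does not refer to a choice of cones.

**Definition 2.** The mapping $g$ is *2-regular along $h$* if every nonzero $\lambda\in\Lambda$ satisfies

$$\langle b(\lambda),h\rangle\le0,\qquad -b(\lambda)\notin\operatorname{cone}\{a_i\mid i\in I\}.\tag{3}$$

The first condition holds whenever $h$ is tangent to $S$, and it makes $\Lambda_h$ a face of $\Lambda$. Given the first condition, the second is the dual form of the 2-regularity used in [5]. It differs from Definition 1 of [1] and holds in Example 1 of that paper.

The next lemma is essentially known [5]. We include a proof for completeness.

**Lemma 1.** *Let $g$ be 2-regular along $h$, and let $N=\operatorname{cone}\{a_i\mid i\in I\}+b(\Lambda_h)$. For every $\xi$ in the polar cone $N^\circ$, there are feasible points $\alpha h+\alpha^{3/2}\xi+o(\alpha^{3/2})$ as $\alpha\downarrow0$. If $0$ is a local minimizer for* (1) *and $\langle f'(0),h\rangle=0$, then $-f'(0)\in N$.*

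**Proof.** By (3) and Motzkin's theorem of the alternative, some $\xi\in N^\circ$ satisfies $\langle b(\lambda),\xi\rangle<0$ for all $\lambda\in\Lambda_h\setminus\{0\}$. Such vectors are therefore dense in $N^\circ$. The set of $\xi$ with $\operatorname{dist}(\alpha h+\alpha^{3/2}\xi,S)=o(\alpha^{3/2})$ is closed, so it suffices to treat one such vector.

Checking the finitely many extreme rays of $\Lambda$, we find $\theta>0$ such that, for all small $\alpha$,

$$\langle b(\lambda),h/2+\sqrt\alpha\,\xi\rangle\le-\theta\sqrt\alpha\,|\lambda|,\qquad\lambda\in\Lambda .$$

By Farkas' lemma, the system

$$\langle a_i,v\rangle+\langle b_i,h/2+\sqrt\alpha\,\xi\rangle\le-\theta\sqrt\alpha,\qquad i\in I,$$

is solvable. By Hoffman's error bound, it has solutions $v(\alpha)$ that stay bounded. Taylor's formula gives

$$g_i(\alpha h+\alpha^{3/2}\xi+\alpha^2v(\alpha))\le-\theta\alpha^{5/2}+O(\alpha^3)<0,\qquad i\in I.$$

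The other constraints hold because $\langle a_i,h\rangle<0$ for $i\notin I$.

Along the feasible points obtained, $f-f(0)=\alpha^{3/2}\langle f'(0),\xi\rangle+o(\alpha^{3/2})$. Thus $-f'(0)\in N^{\circ\circ}$, and $N^{\circ\circ}=N$ since $N$ is polyhedral. ∎

Our lower bounds for $p=2$ use one family of problems. Given nonzero vectors $a_1,\dots,a_m$ spanning $\mathbb R^r$, take $x=(t,y,z)\in\mathbb R\times\mathbb R^r\times\mathbb R^m$, $h=(1,0,0)$, and the constraints

$$g_i=\langle a_i,y\rangle+tz_i\le0,\qquad -t\le z_i\le t,\qquad i=1,\dots,m.\tag{4}$$

The bounds on $z_i$ do not contribute to $I$. We identify $a_i$ with $g_i'(0)=(0,a_i,0)$. Since $b(\lambda)=(0,0,\lambda)$, system (4) is 2-regular along $h$.

For $\lambda\in\Lambda$, the function $f_\lambda=-\langle\lambda,z\rangle$ attains its minimum on (4) at $0$. Indeed, $t\langle\lambda,z\rangle=\sum\lambda_ig_i\le0$, and $t=0$ forces $z=0$. Also, $\langle f_\lambda'(0),h\rangle=0$.

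## 2. CASE OF A GIVEN OBJECTIVE FUNCTION WITH $p=2$

**Theorem 1.** *Let $0$ be a local minimizer for problem* (1). *Assume that $g$ is 2-regular along $h$, $\langle f'(0),h\rangle=0$, and $a_i\ne0$ for $i\in I$. Then condition* (2) *holds for some reduction with*

$$s\le\min\{m,\ (2r+1)^{2r}+2\}$$

*cones.*

Call a dependence a *star over an acute set $B$* if its support has at most one index outside $B$. A nonzero star has exactly one such index, its *center*. The sums of stars over $B$ form a polyhedral cone $\Lambda_B$. For $\lambda\in\Lambda$, let $\sigma(\lambda)$ be the least number of acute sets with

$$\lambda\in\Lambda_{B_1}+\dots+\Lambda_{B_{\sigma(\lambda)}} .$$

If the $a_i$ are the incidence vectors of the arcs of a digraph, the basic examples of stars are the cycles with one backward arc in an ordering of the vertices. In [9], such cycles are required to cover all arcs. Here the vectors are arbitrary, and the stars must reproduce prescribed weights.

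**Lemma 2.** *For nonzero vectors $a_i$ of rank $r$, every dependence satisfies $\sigma(\lambda)\le(2r+1)^{2r}$.*

**Proof.** Let $\lambda\neq0$. The bound increases with $r$, so we may discard the indices with $\lambda_i=0$ and assume that the remaining vectors span $\mathbb R^r$. Then

$$\|\gamma\|=\sum_i\lambda_i\max\{\langle a_i,\gamma\rangle,0\}=\frac12\sum_i\lambda_i|\langle a_i,\gamma\rangle|$$

is a norm. Dividing $a_i$ and multiplying $\lambda_i$ by the same positive number changes neither this norm nor $\sigma(\lambda)$. We may thus assume that every $a_i$ has dual norm $1$.

Choose unit vectors $\gamma_1,\dots,\gamma_r$ with the largest determinant (an Auerbach basis). By Cramer's rule, the coordinates of any unit vector in this basis lie in $[-1,1]$. Hence $1\le\sum_l|\langle a_i,\gamma_l\rangle|$ for every $i$. Summing with weights $\lambda_i$, we obtain

$$|\lambda|\le2r.\tag{5}$$

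Put $R=2r(r+1)$. Let $\Gamma$ be a maximal subset of the ball $\|\gamma\|\le R$ with pairwise distances at least $1$. Comparison of volumes gives

$$|\Gamma|\le(2R+1)^r=(2r+1)^{2r},$$

and every point of the ball is at distance less than $1$ from $\Gamma$. The sets $B(\gamma)=\{i\mid\langle a_i,\gamma\rangle>0\}$ are acute. We claim that $\lambda$ belongs to the polyhedral cone $C=\sum_{\gamma\in\Gamma}\Lambda_{B(\gamma)}$.

Suppose it does not. Then some vector $c$ satisfies $\langle c,\lambda\rangle<0$ and $\langle c,\nu\rangle\ge0$ for all $\nu\in C$. Scale $c$ so that

$$\min\{\langle c,\nu\rangle\mid\nu\in\Lambda,\ |\nu|=1\}=-1,$$

and take a basic optimal solution $\nu^0$. It has at most $r+1$ nonzero entries. By linear programming duality, there is $\gamma^0$ such that the numbers

$$w_i=c_i+1-\langle a_i,\gamma^0\rangle$$

are nonnegative and vanish on the support of $\nu^0$. On $\Lambda$ we have $\langle w,\nu\rangle=\langle c,\nu\rangle+|\nu|$. Consequently,

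$$\langle w,\lambda\rangle<|\lambda|,\qquad\langle w,\nu\rangle\ge|\nu|\quad\text{for all }\nu\in C.\tag{6}$$

Let $\nu_j^0$ be the largest entry of $\nu^0$, and consider the linear program

$$\text{minimize}\ \sum_i(1+rw_i)\kappa_i\quad\text{subject to}\quad\sum_i\kappa_ia_i=-a_j,\quad\kappa\ge0 .$$

The point with $\kappa_j=0$ and $\kappa_i=\nu_i^0/\nu_j^0$ for $i\ne j$ is feasible and has value at most $r$. So an optimal solution $\kappa$ exists and satisfies $\langle w,\kappa\rangle\le1$. A dual optimal solution $\gamma$ satisfies

$$\langle a_i,\gamma\rangle\le1+rw_i\quad\text{for all }i,$$

with equality when $\kappa_i>0$. By (5) and (6),

$$\|\gamma\|\le|\lambda|+r\langle w,\lambda\rangle\le R .$$

Choose $\gamma'\in\Gamma$ with $\|\gamma-\gamma'\|<1$. If $\kappa_i>0$, then $\langle a_i,\gamma'\rangle>\langle a_i,\gamma\rangle-1\ge0$. Thus $\nu=e_j+\kappa$, where $e_j$ is the $j$th coordinate vector, is a star over $B(\gamma')$ and lies in $C$. Since $w_j=0$ and $\kappa\ne0$,

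$$\langle w,\nu\rangle=\langle w,\kappa\rangle\le1<|\nu| .$$

This contradicts (6). ∎

**Proof of Theorem 1.** By Lemma 1, $-f'(0)=\sum\mu_ia_i+b(\lambda)$ with $\mu\ge0$ and $\lambda\in\Lambda_h$. Write $\lambda$ as a sum of stars over $\sigma(\lambda)$ acute sets. All these stars lie in the face $\Lambda_h$.

Choose $\gamma$ orthogonal to none of the $a_i$, $i\in I$, and add the two acute sets $\{i\in I\mid\pm\langle a_i,\gamma\rangle<0\}$, which cover $I$. Enlarge all the sets to maximal acute sets and delete repetitions. Each star remains a star over the enlarged set.

The stars assigned to $B_k$ with center $j$ add up to $\mu_{kj}\nu^{kj}$, with $\nu^{kj}$ as in Definition 1. If there are none, choose any admissible $\nu^{kj}$ and put $\mu_{kj}=0$. Since $\tilde g_{kj}''(0)h=b(\nu^{kj})$, condition (2) holds with $s\le\sigma(\lambda)+2$. Lemma 2 gives the bound in terms of $r$.

By Carathéodory's theorem, $\lambda$ is also a sum of at most $m-r$ elements of extreme rays of $\Lambda$. Deleting one index from the support of such an element leaves an acute set. Hence $\sigma(\lambda)\le m-r$, and $s\le m$ if $r\ge2$. If $r=1$, the maximal acute sets are nonempty and disjoint, so again $s\le m$. ∎

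The dependence on the rank cannot be removed.

**Theorem 2.** *For every integer $d\ge2$, there is a problem with a linear objective function and constraints* (4) *that satisfies the assumptions of Theorem 1 with $r=d^2-1$ and for which every reduction satisfying* (2) *has*

$$s\ge\frac{d}{16(1+\ln d)} .$$

**Proof.** For $f=f_\lambda$, the $z$-component of (2) reads $\lambda=\sum\mu_{kj}\nu^{kj}$. Thus $s\ge\sigma(\lambda)$, and it suffices to find a dependence with large $\sigma$.

Identify $\mathbb R^r$ with the traceless Hermitian $d\times d$ matrices, with the trace inner product. For a unit vector $u\in\mathbb C^d$, put $a(u)=uu^*-E/d$, where $E$ is the identity matrix. Then $\langle a(u),G\rangle=u^*Gu$.

Let $P$ be the uniform probability measure on the unit sphere. Take a sequence of independent Haar-distributed orthonormal bases, and let $P_q$ be the uniform probability measure on the vectors $u_1,\dots,u_{qd}$ of the first $q$ bases. Almost surely these vectors are distinct and $P_q\to P$ weakly. Fix such a sequence, put $a_i=a(u_i)$, and regard dependences as measures on the sphere.

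For large $q$, the $a_i$ span $\mathbb R^r$. The measure $P_q$ is a dependence, because the vectors $a(u)$ sum to zero over each basis. Every dependence satisfies $\sum\nu_iu_iu_i^*=|\nu|E/d$. Evaluating this form at $u_j$ gives

$$\nu_j\le|\nu|/d\quad\text{for all }j.\tag{7}$$

Suppose that $\sigma(P_q)\le s$ for infinitely many $q$. For these $q$, there are an acute set $B_q$ and a measure $\nu^q\in\Lambda_{B_q}$ with $\nu^q\le P_q$ and $|\nu^q|\ge1/s$. Choose a traceless Hermitian $G_q$ of norm $1$ with $u_i^*G_qu_i<0$ for $i\in B_q$. Applying (7) to the center of each star, we get

$$\nu^q\{u\mid u^*G_qu>0\}\le|\nu^q|/d .$$

Along a subsequence, $G_q\to G\ne0$ and $\nu^q\to\nu$ weakly. Put $\psi(u)=u^*Gu$, and let $\varepsilon$ be the total mass of $\nu$. Then

$$\nu\le P,\qquad\varepsilon\ge\frac1s,\qquad\int\psi\,d\nu=0,\qquad\nu\{\psi>0\}\le\frac\varepsilon d.\tag{8}$$

The last inequality holds because, for every $\tau>0$, the open set $\{\psi>\tau\}$ is eventually contained in $\{u^*G_qu>0\}$.

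In an eigenbasis of $G$, the function $\psi$ is linear in the squared moduli of the coordinates of $u$. Under $P$, these squared moduli are uniformly distributed on a simplex. Hence $\psi$ is nonconstant, has mean zero, and has a log-concave density by Brunn's theorem. Rescale $\psi$ to have variance $1$, which preserves (8).

A log-concave density on the line with mean $0$ and variance $1$ is at most $1$, and its mass to the right of $\tau$ is at most $e^{1-\tau}$ [10, Section 5]. The first fact and (8) give

$$\int|\psi|\,d\nu\ge\int_0^{\varepsilon/2}(\varepsilon-2\tau)\,d\tau=\frac{\varepsilon^2}4 .$$

The second fact and (8) give

$$\int|\psi|\,d\nu=2\int_{\psi>0}\psi\,d\nu\le2\int_0^\infty\min\Big\{\frac\varepsilon d,\,e^{1-\tau}\Big\}d\tau=\frac{2\varepsilon}d\Big(2+\ln\frac d\varepsilon\Big).$$

If $\varepsilon\ge1/d$, these two estimates imply $\varepsilon\le16(1+\ln d)/d$. If $\varepsilon<1/d$, the same bound is obvious. Thus $s\ge d/(16(1+\ln d))$. Consequently, $\sigma(P_q)$ is at least this number for all large $q$. ∎

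We have not determined the order of growth in $r$ between the bounds of Theorems 1 and 2.

## 3. CASE OF ALL OBJECTIVE FUNCTIONS WITH $p=2$

Tangent 2-regularity [1, Definition 2] involves only the constraints and $h$. A reduction with this property therefore yields (2) for all $f\in C^2$ that have a local minimum at $0$ and satisfy $\langle f'(0),h\rangle=0$. To measure the cost of this uniformity, we allow arbitrary smooth inequalities to be added, with any order of degeneracy.

Call $\varphi\in C^\infty(\mathbb R^n)$ a *consequence* of the constraints if $\varphi(0)=0$ and $\varphi\le0$ on $S$ near $0$. If the first nonzero derivative of $\varphi$ at $0$ has order $p$ and $\varphi^{(p)}(0)[h]^p=0$, put

$$D\varphi=\varphi^{(p)}(0)[h]^{p-1}.$$

In all other cases, put $D\varphi=0$.

**Definition 3.** A finite family $\Phi$ of consequences is *complete along $h$* if

$$-f'(0)\in\operatorname{cone}\{D\varphi\mid\varphi\in\Phi\text{ or }\varphi\text{ is one of the }g_i\}$$

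for every $f\in C^2(\mathbb R^n)$ that has a local minimum on $S$ at $0$ and satisfies $\langle f'(0),h\rangle=0$.

**Theorem 3.** *Let $1\le r<m$ and*

$$M(m,r)=\binom{\lfloor(m+r+1)/2\rfloor}{r+1}+\binom{\lfloor(m+r)/2\rfloor}{r+1}.$$

1. *If $g$ is 2-regular along $h$, there is a complete family of at most $M(m,r)$ nonnegative linear combinations of the $g_i$, all with zero gradient at $0$.*
2. *For some system* (4) *with these $m$ and $r$, every complete family of consequences has at least $M(m,r)$ members.*

**Proof.** We use McMullen's upper bound theorem [11]: a polytope of dimension $\delta$ with at most $\delta+\rho+1$ facets has at most

$$\binom{\rho+1+\lfloor\delta/2\rfloor}{\rho+1}+\binom{\rho+\lceil\delta/2\rceil}{\rho+1}\tag{9}$$

vertices. For $\delta\ge2$, the bound is attained by duals of cyclic polytopes, which are simple. For $\delta=0$ and $\delta=1$, it equals $1$ and $2$. Expression (9) is nondecreasing in $\delta$ and $\rho$, and it equals $M(m,r)$ for $\delta=m-r-1$, $\rho=r$.

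To prove the first assertion, take the functions $\sum\lambda_ig_i$, where $\lambda$ runs over the vertices of $Q=\{\lambda\in\Lambda\mid|\lambda|=1\}$. For a vertex in $\Lambda_h$, condition (3) gives $b(\lambda)\ne0$, so $D(\sum\lambda_ig_i)=b(\lambda)$. These vertices generate $\Lambda_h$, and the family is complete by Lemma 1.

If $Q\ne\emptyset$, let $J$ be the union of the supports of its points, and let $\rho\le r$ be the rank of the $a_i$, $i\in J$. Then $Q$ has at most $|J|$ facets and dimension $|J|-\rho-1\le m-r-1$. By (9), it has at most $M(m,r)$ vertices.

For the second assertion we use the Gale transform. Take a polytope in $\mathbb R^\delta$, $\delta=m-r-1$, with $M(m,r)$ vertices, given by $m$ affine inequalities $\ell_i\ge0$ of which exactly $\delta$ are tight at each vertex. For $\delta\le1$, the list is filled up with constant functions $\ell_i=1$. Let $L\subset\mathbb R^m$ be the linear span of the range of $(\ell_1,\dots,\ell_m)$. Then $\dim L=m-r$, and $L\cap\mathbb R^m_+$ is a cone over the polytope.

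Let $a_1,\dots,a_m$ be the rows of a matrix whose columns form a basis of $L^\perp$. These vectors have rank $r$, and $\Lambda=L\cap\mathbb R_+^m$ has $M(m,r)$ extreme rays. Each ray has a support of size $r+1\ge2$, so no $a_i$ vanishes.

Consider system (4). We claim that, for every consequence $\varphi$, the $z$-component of $D\varphi$ lies in $\Lambda$. Let $D\varphi\neq0$ and $\zeta\in\Lambda^\circ$. By Farkas' lemma, there is $v$ with $\langle a_i,v\rangle+\zeta_i\le0$ for all $i$. For small $\varepsilon>0$, the curve $(t,\varepsilon t^2v,\varepsilon t\zeta)$, $t\ge0$, is then feasible. Dividing the inequality $\varphi\le0$ on this curve by $t^p$ and letting $t\downarrow0$, we obtain

$$\varphi^{(p)}(0)[h+\varepsilon(0,0,\zeta)]^p\le0 .$$

The left side vanishes at $\varepsilon=0$. Differentiation gives $\langle D\varphi,(0,0,\zeta)\rangle\le0$, which proves the claim.

The original constraints contribute zero $z$-components. Applying completeness to all the functions $f_\lambda$, we see that the $z$-components of $D\varphi$, $\varphi\in\Phi$, generate exactly $\Lambda$. They must therefore include a generator of every extreme ray. ∎

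For fixed $r$, the number $M(m,r)$ has order $m^{r+1}$. In comparison, $s\le m$ cones supply fewer than $m^2$ reduced constraints.

Each term of $M(m,r)$ is at most $\max_l\binom{m-l}{l}$, and the first term equals $\binom{m-l}{l}$ when $r=m-2l-1$. Since $\sum_l\binom{m-l}{l}$ is a Fibonacci number,

$$\max_rM(m,r)=\Big(\frac{1+\sqrt5}2\Big)^{m+o(m)}.$$

The difference between Theorems 1 and 3 is visible already for $m=5$.

**Example 1.** In (4), let $r=1$ and $(a_1,\dots,a_5)=(1,1,-1,-1,-1)$. The maximal acute sets are $\{1,2\}$ and $\{3,4,5\}$, so every reduction has two cones and five reduced constraints. By Theorem 1, these can be adapted to any one objective function satisfying its assumptions.

However, $\Lambda$ has six extreme rays, generated by $e_i+e_j$ with $i\le2<j$. Every reduction misses one of them, and then (2) fails for $f=-z_i-z_j$. Thus this system is 2-regular along $h$, but none of its reductions by acute cones is tangent 2-regular.

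## 4. DEGENERATE CASE WITH $p=3$

At the next order, finiteness itself can fail. In $\mathbb R^3$, let $h=(1,0,0)$ and consider a part of the solid Whitney umbrella:

$$g_1(t,y,z)=y^2-t^2z\le0,\qquad-t\le z\le t.\tag{10}$$

Here $m=1$, $g_1'(0)=0$, $g_1''(0)h=0$, and $g_1'''(0)[h]^2=(0,0,-2)$. So (10) already satisfies the relations required of a reduced system at the beginning of part 3 of [1], with $p=3$.

**Theorem 4.** *System* (10) *has no finite complete family of $C^\infty$ consequences along $h$. This remains true if $g_1'''(0)[h]^2$ is added to the generators in Definition 3.*

**Proof.** For $c\in\mathbb R$, put $f_c=z-2cy+c^2t^2$. At feasible points with $t>0$, we have $f_c\ge(y/t-ct)^2\ge0$, and the only feasible point with $t=0$ is the origin. Thus $0$ minimizes $f_c$, and $-f_c'(0)=(0,2c,-1)$ is orthogonal to $h$.

Let $\varphi$ be a consequence of order $p$ with $D\varphi\ne0$. Since $\langle D\varphi,h\rangle=0$, we can write $D\varphi=(0,d_y,d_z)$. For each $c$, the curve $(t,ct^2,c^2t^2)$ is feasible for small $t>0$, and on it

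$$\varphi=t^{p+1}\Big(\frac{d_yc+d_zc^2}{(p-1)!}+\frac{\varphi^{(p+1)}(0)[h]^{p+1}}{(p+1)!}\Big)+O(t^{p+2}).$$

Hence $d_yc+d_zc^2$ is bounded above on $\mathbb R$. As $D\varphi\neq0$, this forces $d_z<0$.

Finitely many such vectors, together with $(0,0,-2)$, lie in a convex cone $|d_y|\le-Kd_z$ for some $K>0$. This cone does not contain $-f_c'(0)$ when $2|c|>K$. ∎
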